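# Min-d-Occur in Small Space: The Memory Needed to Ensure Future Occurrences

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a stream of subsets of an $n$-element universe in which at least $k$ elements occur $D$ times, the min-$d$-occur problem asks for an irrevocable selection of $k$ elements that will each occur $d$ more times. Known algorithms keep a counter for every element. We show that failure probability $\delta$ takes
$$\widetilde\Theta\left(k+n\left(\frac{kd}{\delta D}\right)^2\right)$$
bits of memory, for every $\delta\le 1/16$ that exceeds $kd/D$ by a polylogarithmic factor. More generally, if the sorted frequencies, capped at $D$, are bounded by $f_1\ge\dots\ge f_n$, the answer is $\widetilde\Theta\big(k+D^{-2}\sum_i\min(f_i,kd/\delta)^2\big)$. One algorithm attains all these bounds given only $n,k,D$ and a memory budget. We then require the selection to belong to a prescribed family of sets. High confidence is possible only when this family consists of the bases of a matroid, and we determine the memory needed for every matroid.

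## 1 Introduction

Let $U$ be a universe of $n\ge2$ elements, and suppose that subsets $S^1,S^2,\dots$ of $U$ arrive in a stream and cannot be revisited. The elements may be search queries, hash-tags or idle machines. A planner who commits a resource to an element needs that element to keep occurring. Awerbuch et al. (1996) showed that one such commitment can be made with high confidence without any statistical assumption. Jain and Galhotra (2014) formulated the version with $k$ commitments. As in their algorithm, we allow the commitments to be made at different times.

**Definition 1. Constrained-min-d-occur.** *Let $1\le d\le D$. An element is* frequent *if it belongs to at least $D$ sets of the stream. The stream is fixed in advance and has at least $k$ frequent elements. An algorithm reads it once and irrevocably selects at most $k$ distinct elements, at times of its choice. A selection is* correct *if the element occurs at least $d$ more times. The algorithm* succeeds *if it makes $k$ correct selections. Its* precision *is the expected number of correct selections divided by $k$.*

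Jain and Galhotra obtain failure probability $O(kd\log n/D+1/n)$ by counting the occurrences of all $n$ elements. In the streams that motivate the problem, the universe is too large for this. The obstacle looks serious, since even naming one frequent element after the stream has ended takes $\Omega(n)$ bits, by the disjointness argument of Alon et al. (1999). We show that guaranteeing future occurrences can take exponentially less memory, and we determine how much it takes.

The elements of each set are read one at a time. The *memory* of an algorithm is the number of bits it keeps between two occurrences, including $k\lceil\log n\rceil$ bits reserved for its selections. Logarithms are binary. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide fixed powers of $\log(nD)$. None of our bounds depends on the length of the stream.

Real streams are skewed, so we want an answer for each shape of the frequency distribution.

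**Definition 2. Envelope.** *An envelope is a sequence of integers $D=f_1=\dots=f_k\ge f_{k+1}\ge\dots\ge f_n\ge0$. A stream* obeys *$f$ if, for every $i$, the $i$-th largest of the numbers $\min(\mathrm{count}(u),D)$, $u\in U$, is at most $f_i$. For $x>0$, put*
$$\Phi_f(x)=\frac1{D^2}\sum_{i=1}^n\min(f_i,x)^2 .$$

An envelope restricts neither the order of the stream nor the identities of the frequent elements. Every stream obeys the flat envelope $f\equiv D$. Note that $\Phi_f(cx)\le c^2\Phi_f(x)$ for $c\ge1$.

**Contributions.** First, we prove that for every envelope the memory needed for failure probability $\delta$ is $\widetilde\Theta(k+\Phi_f(kd/\delta))$, and the memory needed for precision $1-\varepsilon$ is $\widetilde\Theta(k+\Phi_f(d/\varepsilon))$ (Theorem 2). The lower bounds hold for algorithms designed for $f$, while the upper bounds come from one algorithm that is not told $f$. For one commitment with constant confidence, the worst case is $\widetilde\Theta(1+nd^2/D^2)$ bits, which becomes polylogarithmic at $D/d\approx\sqrt n$.

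Second, we treat structured selections, such as one machine from each cluster or a spanning tree of links. Unless the admissible selections are the bases of a matroid, the failure probability is at least $1/2$. For every matroid we give matching upper and lower bounds on memory (Theorem 4 and Corollary 5).

## 2 Related Work

The closest works are those of Awerbuch et al. (1996) and Jain and Galhotra (2014). Both select an element with a probability that grows exponentially with its count, and we borrow this idea for large counts. Both keep a record for every element, as does the sliding-window variant in the second paper. We know of no earlier sublinear-space algorithm or space lower bound for the problem. Drucker (2013) and Qiao and Valiant (2019) predict averages of worst-case sequences over a window chosen by the predictor, which is a different task.

Heavy-hitter algorithms such as CountSketch (Charikar et al., 2004) detect the elements with count $\Omega(D)$. Up to logarithmic factors, their space on an envelope $f$ is $\Phi_f(D)$, which is $n$ in the worst case. Our result moves the truncation point from $D$ down to $kd/\delta$. Our data structure descends from the position sampling of Alon et al. (1999), sample-and-hold (Estan and Varghese, 2002) and pick-and-drop (Braverman and Ostrovsky, 2013). Jayaram et al. (2024) showed that such counters find $\ell_2$ heavy hitters if evictions are carried out separately in dyadic age groups. We use a similar grouping.

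Srinivas et al. (2022) and Peng and Rubinstein (2023) determined the tradeoff between memory and regret for prediction with experts. There the learner may change its choice in every round, and the regret grows with the horizon. Peng and Rubinstein make evictions insensitive to the presence of a sampled expert, and our separate eviction coins serve a similar purpose.

Our lower bounds use multiparty set disjointness (Gronemeier, 2009; Jayram, 2009); see Kamath et al. (2021) for its history and its use for heavy hitters. The usual reduction needs an additional ingredient here, because a correct selection need not be frequent.

## 3 Algorithm

We describe the algorithm in a form that also serves Section 5. Every element is initially *live*. A *killing rule* may permanently end this status, as a function of the position in the stream and the history of selections. The rule must kill each selected element and must permit at most $k$ selections. Occurrences of dead elements are ignored. For Definition 1, the rule kills just the selected elements until the $k$-th selection, and then kills everything.

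The algorithm receives an integer budget $w$ with $k\le w\le n$. Its parameters are listed in Table 1. We assume $D\ge\lambda^3$, which holds in all our applications.

| Symbol | Definition |
|---|---|
| $\lambda$ | $1000\lceil\log(nD)\rceil$ |
| $g$, $g_j$ | the power of two in $(D/2\lambda,\,D/\lambda]$; $g_j=\min(2^j,g)$ |
| $\theta_j$ | $\theta_0=1$, $\theta_{j+1}=\theta_j+g_j$ |
| $\rho_j$ | signal probability $2^jk/(wD^2)$ |
| $J$ | least index with $\rho_J\ge\lambda^2/D$ |
| $Q$, $\Gamma$ | $Q=\lambda k$, $\Gamma=\lambda^4wD^2$ |
| $\pi_j$ | tick probability $g_j/(4\Gamma)$ |

Table 1: Parameters of the algorithm.

Since $\rho_0\le D^{-2}$, we have $\rho_J<2\lambda^2/D\le1$ and $\lambda^2D\le2^J<2\lambda^2nD$. Hence $g_J=g$ and $J+2\le\lambda$. For $0\le j\le J+1$,
$$\theta_j\le2^j,\qquad \theta_j\le(j+1)g_j\le\lambda g_j\le D,\qquad \theta_{j+1}\le2\theta_j. \tag{1}$$

Each live occurrence starts one *probe* at each *scale* $j=0,\dots,J$. The *age* of a probe is the number of live occurrences of its element that it has seen. *Level* $(j,\ell)$ consists of all scale-$j$ probes, of any element, with age in $[2^\ell,2^{\ell+1})$. Each scale has fewer than $\lambda$ levels. Algorithm 1 is written as if all probes were stored. Lemma 3 shows that few of them need to be.

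**Algorithm 1** Selection with budget $w$

```
 1: for each occurrence of a live element u do
 2:   for j = 0 to J do
 3:     create a scale-j probe for u, of age 0
 4:     add 1 to the age of every scale-j probe for u
 5:     if one of these probes has age θ_j then
 6:       remove it (it "matures"); with probability ρ_j, scale j signals
 7:     for each remaining scale-j probe for u whose age is a power 2^ℓ do
 8:       with probability π_j, level (j,ℓ) ticks
 9:       at every λ-th tick of this level, destroy all its probes (a "flush")
10:   disregard the first Q signals ever given by each scale with g_j < g
11:   if this occurrence gave a signal that is not disregarded, select u
```

At the small scales, the signal rate is proportional to the count. An element with count $c$ therefore produces about $kc^2/(wD^2)$ signals. Only $\widetilde O(k)$ signals can occur, so the sum of the squared live counts stays below $\widetilde O(wD^2)$, however large the second moment of the whole stream is. This bound in turn makes flushes rare enough that the signals do occur.

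## 4 Analysis

We first turn this circular description into an induction and deduce the guarantees of the algorithm. We then prove the lower bound and combine the two.

### 4.1 Upper bound

Fix a stream and a killing rule. List the signal coins of each scale, and the tick coins of each level, in the order of their use, and extend each list by fresh tosses. Let $G$ be the event that all of the following hold.

- **(G1)** At each scale $j$, at most $Q$ of the first $\lfloor Q/(2\rho_j)\rfloor$ signal coins are heads, and more than $2Q$ of the first $\lceil4Q/\rho_j\rceil$ are heads.
- **(G2)** At each level $(j,\ell)$, consider runs of consecutive tick coins starting among the first $nD$. Every run of length $\lfloor\lambda/(2\pi_j)\rfloor$ has fewer than $\lambda$ heads. Every run of length $\lceil2\lambda/\pi_j\rceil$ has at least $\lambda$ heads.
- **(G3)** No element has $g/2$ probes that mature at scale $J$ with none of these first $g/2$ giving a signal.

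By Chernoff bounds, each individual requirement in (G1) and (G2) fails with probability at most $e^{-\lambda/6}$. For a given element, (G3) fails with probability at most $(1-\rho_J)^{g/2}\le e^{-\lambda/4}$. Thus
$$\Pr[\overline G]\le(2\lambda+2\lambda^2nD+n)e^{-\lambda/6}\le\tfrac12(nD)^{-2}. \tag{2}$$

At any moment, let $c_u$ be the number of live occurrences of $u$ so far. Let $N_j=|\{u:c_u\ge\theta_j\}|$, and let $M_j$ be the number of scale-$j$ probes that have matured.

**Lemma 1.** *On $G$, the following hold after every occurrence. All $c_u$ are at most $\theta_{J+1}$, and an element with $c_u=\theta_{J+1}$ has been selected. Moreover,*
$$\sum_uc_u^2\le\frac\Gamma2,\qquad N_j\le\frac{32Q}{\rho_jg_j}\quad(0\le j\le J+1).$$

*Proof.* We use induction on the number of live occurrences. Suppose the claims hold before one such occurrence. After it, every $c_u$ is at most $\theta_{J+1}\le D$. Hence there have been at most $nD$ live occurrences, and $\sum_uc_u^2\le\Gamma/2+2D\le\Gamma$.

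The number of probes that have ever entered level $(j,\ell)$ is at most
$$\sum_{u:\,c_u\ge2^\ell}c_u\le\Gamma/2^\ell .$$
By (G2), each flush needs at least $\lambda/(2\pi_j)$ new entries. The level has therefore been flushed at most $2\pi_j\Gamma/(\lambda2^\ell)=g_j/(2\lambda2^\ell)$ times. The scale-$j$ probes of one element have distinct ages, so a flush destroys at most $2^\ell$ of them. Summing over levels, each element has lost at most $g_j/2$ probes of scale $j$.

If $c_u\ge\theta_{j+1}=\theta_j+g_j$, each of the first $g_j$ scale-$j$ probes of $u$ has matured or been destroyed. So at least $g_j/2$ have matured. For $j=J$, no signal is disregarded, and (G3) shows that $u$ has been selected.

A scale gives at most one signal per occurrence, and every signal that is not disregarded is accompanied by a selection. Each scale has therefore given at most $Q+k\le2Q$ signals. By (G1), $M_j\le4Q/\rho_j$. Consequently, for $0\le j\le J$,
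$$N_{j+1}\le\frac{2M_j}{g_j}\le\frac{8Q}{\rho_jg_j}\le\frac{32Q}{\rho_{j+1}g_{j+1}}.$$
Scale-$0$ probes mature immediately, so also $N_0\le M_0\le4Q/\rho_0$. Finally, by (1),
$$\sum_uc_u^2\le\sum_{j=0}^{J+1}4\theta_j^2N_j\le\sum_{j=0}^{J+1}4\cdot2^j\lambda g_j\cdot\frac{32Q}{\rho_jg_j}\le128\lambda^3wD^2\le\frac\Gamma2 .$$
This completes the induction. □

The next lemma uses line 10, which prevents selections at scales that are unnecessarily small for the given stream.

**Lemma 2.** *Suppose that $0<x\le D$ and*
$$\sum_u\min(\mathrm{count}(u),x)^2\le wD^2. \tag{3}$$
*Then the number $W$ of incorrect selections satisfies $\mathbb E[W\mathbf 1_G]\le32\lambda^6kd/x$.*

*Proof.* First consider a scale with $2^j\le x/\lambda^4$. Then $2^j<g$ and $\theta_j=2^j$. Split the elements according to whether $c_u\le x$. On $G$, (3) and Lemma 1 give
$$M_j\le\sum_{u:\,c_u\ge2^j}c_u\le\frac{wD^2}{2^j}+\frac\Gamma x\le\frac{2wD^2}{2^j}=\frac{2k}{\rho_j}\le\frac Q{2\rho_j}.$$
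By (G1), all signals of this scale are disregarded.

Every other scale has $g_j\ge x/\lambda^4$. Call a probe *late* if it matures at one of the last $d$ occurrences of its element in the stream. Every incorrect selection is caused by a signal from a late probe. On $G$, scale $j$ has at most $dN_j\le32Qd/(\rho_jg_j)$ late probes.

The stream is fixed, so whether a probe is late is determined before its signal coin is tossed. The expected number of signals among the first $\lfloor32Qd/(\rho_jg_j)\rfloor$ late probes is thus at most $32Qd/g_j\le32\lambda^5kd/x$. Sum over the at most $\lambda$ scales. □

**Lemma 3.** *Algorithm 1 can be simulated in $O(\lambda^{11}w)$ bits by a procedure that may abort. The probability that $G$ holds and the procedure aborts is at most $\frac12(nD)^{-2}$.*

*Proof.* A probe has one signal coin and at most one tick coin per level. Toss them all when the probe is created, and store the probe only while at least one of its unused coins is heads. The other probes can cause neither ticks nor signals, so the simulation is exact. A stored probe takes $O(\lambda)$ bits. We also store the tick counts modulo $\lambda$ and the signal counts up to $Q$. We abort if more than $100\lambda^{10}w$ probes need to be stored.

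Fix $i\le nD$, and condition on all coins used by Algorithm 1 through its $i$-th live occurrence. This determines which probes exist, and their unused coins remain independent with their original biases.

All probes in a level have entered it since its last flush. So on $G$, by (G2), each level $(j,\ell)$ contains at most $3\lambda/\pi_j$ probes. Consider any conditioning for which these size bounds hold. Each existing scale-$j$ probe is stored independently, with probability at most $\rho_j+\lambda\pi_j$. Since $\rho_j/g_j$ is nondecreasing in $j$,
$$\frac{\rho_j}{\pi_j}\le\frac{4\Gamma\rho_J}{g}\le16\lambda^7w.$$
The expected number of stored probes is at most $\lambda^2\cdot3\lambda(16\lambda^7w+\lambda)\le50\lambda^{10}w$. By a Chernoff bound, the limit is exceeded with probability at most $e^{-\lambda}$. On $G$ there are at most $nD$ live occurrences, so a union bound over $i$ finishes the proof. □

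**Theorem 1.** *Let $D\ge\lambda^3$ and $k\le w\le n$. The simulation uses $O(\lambda^{11}w)$ bits. For every stream, every killing rule, every $d$ and every $x\in(0,D]$ satisfying (3), with probability at least $1-33\lambda^6kd/x$ all selections are correct and no frequent element is live at the end. In the setting of Definition 1, the algorithm succeeds with at least this probability and has precision at least $1-33\lambda^6d/x$.*

*Proof.* By (2) and Lemma 3, $G$ holds and there is no abort, except with probability $(nD)^{-2}\le d/x$. In that case no frequent element stays live, by Lemma 1 and $\theta_{J+1}\le D$. In the setting of Definition 1, this means that $k$ selections are made. Lemma 2 now gives the precision bound and, with Markov's inequality, the probability bound. □

### 4.2 Lower bound

We hide frequent elements among elements that are risky to select at any moment. Fix an integer $1\le\theta\le D$. A *burst* of $u$ consists of at most $\theta$ consecutive sets $\{u\}$. Before each of them, a fresh coin ends the burst with probability $1-e^{-1/\theta}$. A burst has full length $\theta$ with probability $1/e$. Put
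$$\beta=1-e^{-d/\theta}\ge\tfrac12\min(1,d/\theta).$$

**Lemma 4.** *Consider a stream made of independent bursts of a fixed sequence of elements. Call an element* ordinary *if it is assigned exactly one burst. For any algorithm, let $Z$ be the number of ordinary elements selected and $Z'$ the number of these selections that are incorrect. Then*
$$\mathbb E[Z']\ge\beta\,\mathbb E[Z],\qquad \Pr[Z'>0]\ge\beta\,\mathbb E[Z\mathbf 1_{Z'=0}].$$

*Proof.* Expose the coins of the bursts as the stream is generated. In addition, whenever an ordinary element is selected, expose the rest of its burst. This is not shown to the algorithm. At the moment of the $i$-th ordinary selection, the correctness of the earlier ones is then known. The new one is correct only if $d$ unexposed coins all continue its burst, so it is incorrect with conditional probability at least $\beta$.

Summing over $i$ gives the first inequality. Considering the first incorrect ordinary selection gives
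$$\Pr[Z'>0]\ge\beta\sum_{i\ge1}\Pr[Z\ge i\text{ and the first }i-1\text{ are correct}]\ge\beta\sum_{i\ge1}\Pr[Z\ge i,\ Z'=0],$$
which is the second. □

We use the following theorem of Gronemeier (2009) and Jayram (2009). Suppose $t\ge2$ players hold sets $A_1,\dots,A_t\subseteq[m]$. Either the sets are pairwise disjoint, or they all share one point and are otherwise pairwise disjoint. Any randomized blackboard protocol that distinguishes the two cases with error at most $1/3$ communicates $\Omega(m/t)$ bits.

Fix $Y\subseteq U$ and integers $r,N$ with $1\le r\le k$ and $2r\le N\le|Y|$. Let $t=\lceil\lambda D/\theta\rceil$ and $m=N-r+1$. We turn an instance $A_1,\dots,A_t$ into a stream as follows.

1. Add the $r-1$ points of $[N]\setminus[m]$ to every set.
2. Map $[N]$ into $Y$ by a uniformly random injection.
3. For $i=1,\dots,t$, output a burst of each element in the image of the $i$-th set, following a fixed order of $U$.

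For an intersecting instance, we call the result a *planted stream*. The images of the $r$ common points form a uniformly random $r$-subset $P$ of $Y$. Every other element that occurs is ordinary. Each element of $P$ has $t$ bursts, of which $t/e$ are full in expectation. By Chernoff and union bounds, all elements of $P$ are frequent except with probability
$$\eta\le ne^{-\lambda/22}\le1/(100D).$$
In particular, $\eta/\beta\le1/50$.

**Lemma 5.** *Suppose that, for every intersecting instance, an algorithm with memory $s$ selects at least $r/4$ elements of $P$ in expectation on the planted stream. Then $s=\Omega\big(N\theta^2/(\lambda D)^2\big)$.*

*Proof.* The players choose the injection with public coins. Each runs the algorithm on its part of the stream and writes down the memory state. The final state contains the selections. Players 1 and 2 then announce, with $k$ bits each, which selections are images of points in their original sets. The protocol answers "intersecting" if both name the same selection.

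This never happens on a disjoint instance. On an intersecting instance with common point $z$, condition on the images of the $t$ enlarged sets. These determine the distribution of the stream, and the image of $z$ remains uniform in $P$. It is therefore selected with probability at least $1/4$.

Five independent runs have error below $1/4$ and use $O(ts)$ bits. Removing the public coins by Newman's theorem (Newman, 1991) keeps the error below $1/3$ and costs $O(\log(tN))=O(ts)$ more bits. Hence $ts=\Omega(N/t)$, and $t\le2\lambda D/\theta$. □

**Lemma 6.** *Let $\delta\le1/16$ and $\theta\le rd/(16\delta)$. Let $R(P)\in[0,r]$ satisfy $\mathbb E[R(P)]\ge r/2$. Suppose that, on every planted stream in which all of $P$ is frequent, the following event has probability at least $1-\delta$: the algorithm selects at least $R(P)$ elements that are ordinary or in $P$, and $Z'=0$. Then its memory is $\Omega\big(N\theta^2/(\lambda D)^2\big)$.*

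*Proof.* Fix an intersecting instance and call the event $H$. Overall, $\Pr[\overline H]\le\delta+\eta$. Lemma 4, applied for each injection, gives $\mathbb E[Z\mathbf 1_H]\le(\delta+\eta)/\beta$. Also $\delta/\beta\le2\delta\max(1,\theta/d)\le r/8$. The expected number of selections in $P$ is thus at least
$$\mathbb E[(R(P)-Z)\mathbf 1_H]\ge\frac r2-r\left(\frac1{16}+\frac1{100}\right)-\frac r8-\frac1{50}\ge\frac r4.$$
Apply Lemma 5. □

To choose $\theta$, we use the following observation. For $x\ge1$ and $\nu\le n$, there is a power of two $\theta$ with $1\le\theta\le\min(x,D)$ such that $n'=|\{i\le\nu:f_i\ge\theta\}|$ satisfies
$$n'\theta^2\ge\frac1{4\lambda}\sum_{i\le\nu}\min(f_i,x)^2. \tag{4}$$
Indeed, every nonzero $\min(f_i,x)$ lies in $[\theta,2\theta)$ for one of at most $\lambda$ such values of $\theta$.

### 4.3 The optimal memory

**Theorem 2.** *Let $f$ be any envelope, and consider constrained-min-$d$-occur on streams obeying $f$.*

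*(a) If $33\lambda^6kd/D\le\delta\le1/16$, the least memory that guarantees failure probability at most $\delta$ is*
$$\widetilde\Theta\big(k+\Phi_f(kd/\delta)\big).$$

*(b) If $33\lambda^6d/D\le\varepsilon\le1/16$, the least memory that guarantees precision at least $1-\varepsilon$ is*
$$\widetilde\Theta\big(k+\Phi_f(d/\varepsilon)\big).$$

*Both upper bounds are attained by Algorithm 1. The lower bounds hold for all $\delta,\varepsilon\in(0,1/16]$.*

*Proof.* For the upper bounds, the hypotheses imply $D\ge\lambda^3$. Apply Theorem 1 with $x=33\lambda^6kd/\delta$ in (a) and $x=33\lambda^6d/\varepsilon$ in (b), and with $w=\max(k,\lceil\Phi_f(x)\rceil)$.

For the lower bound in (a), put $x=kd/(16\delta)\ge1$ and choose $\theta,n'$ by (4) with $\nu=n$. The memory is always at least $k$. If $n'<4k$, then $\Phi_f(x)\le16\lambda k$ and we are done.

Otherwise take $Y=U$, $r=k$ and $N=\lfloor n'/2\rfloor$. In a planted stream, at most $n'$ elements occur and at most $k$ occur more than $\theta$ times. So the stream obeys $f$. If all of $P$ is frequent, it also satisfies the promise of Definition 1. Lemma 6 applies with $R(P)=k$ and gives memory $\Omega(\Phi_f(x)/\lambda^3)$.

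For (b), use the same construction with $x=d/(16\varepsilon)$. The expected number of correct selections is at least $(1-\varepsilon-\eta)k$, so $\mathbb E[Z']\le(\varepsilon+\eta)k$. By Lemma 4,
$$\mathbb E[Z]\le(\varepsilon+\eta)k/\beta\le k/8+k/50.$$
A correct selection is ordinary or in $P$. Hence at least $k/4$ elements of $P$ are selected in expectation, and Lemma 5 gives memory $\Omega(\Phi_f(x)/\lambda^3)$. In both cases $\Phi_f(16x)\le256\,\Phi_f(x)$ completes the proof. □

Taking the flat envelope gives the worst case.

**Corollary 3.** *On unrestricted streams, and for $\delta$ as in Theorem 2(a), the optimal memory is $\widetilde\Theta\big(k+n(kd/(\delta D))^2\big)$. A failure probability that is both $\widetilde O(kd/D)$ and at most $1/16$ requires $\widetilde\Omega(n)$ bits.*

## 5 Structured Selections

Let $\mathcal B$ be a nonempty family of subsets of $U$, none of which contains another. We now promise that some member of $\mathcal B$ consists of frequent elements. An algorithm succeeds if its selections are all correct and form a member of $\mathcal B$. Definition 1 is the case in which $\mathcal B$ consists of all $k$-sets. The family is part of the problem, and its description is not charged to the memory.

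**Lemma 7.** *If some algorithm fails with probability less than $1/2$ on every stream satisfying the promise, then $\mathcal B$ is the set of bases of a matroid.*

*Proof.* We first show that whenever $I\subseteq B_1\in\mathcal B$ and $B_2\in\mathcal B$, some $B_3\in\mathcal B$ satisfies $I\subseteq B_3\subseteq I\cup B_2$.

Begin a stream with $D$ occurrences of each element of $I$. If it continues with $D$ occurrences of each element of $B_1\setminus I$, success requires selecting $B_1$. So all of $I$ is selected during the first part with probability greater than $1/2$. If it continues with $B_2\setminus I$ instead, then with positive probability the algorithm both selects all of $I$ and succeeds. This gives $B_3$.

This property is a known form of the basis axioms. To derive basis exchange from it, let $u\in B_1\setminus B_2$ and $I=B_1-u$. As $I\notin\mathcal B$, the set $B_3$ contains some $u'\in B_2\setminus B_1$. Applying the property to $I+u'\subseteq B_3$ and $B_1$ gives a member between $I+u'$ and $B_1+u'$. The latter is not a member, so $B_1-u+u'\in\mathcal B$. □

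From now on, $\mathcal B$ is the set of bases of a matroid of rank $k$. Loops can be ignored and a single base is trivial, so assume there are no loops and $1\le k<n$.

Let $p$ be the point of least Euclidean norm in the convex hull of the indicator vectors of the bases. This is the lexicographically optimal base of Fujishige (1980). Write $p(X)=\sum_{u\in X}p_u$. Then $p(X)\le\operatorname{rank}(X)$ for all $X$, with equality for every set of the form $\{u:p_u\le\tau\}$. To see the equality, note that $p$ minimizes $\langle p,\cdot\rangle$ over the hull. It is therefore an average of minimum-weight bases for the weights $p$, and each of these meets such a set in a maximal independent subset. Applying the equality to the smallest coordinate gives $p_u\ge1/n$ for all $u$.

For integers $0\le a\le\log n$, define
$$U_a=\{u:2^{-a-1}<p_u\le2^{-a}\},\qquad n_a=|U_a|,\qquad m_a=p(U_a).$$
For a nonempty class, $m_a$ is a positive integer, being a difference of two ranks. Also $n_0<2k$. Put
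$$v_u=p_u(1-p_u),\qquad V=\sum_uv_u,\qquad \Psi_f(y)=\max_{a\ge1}\frac1{D^2}\sum_{i\le n_a}\min(f_i,m_ay)^2 .$$
From the definition of $v$,
$$\sum_{a\ge1}m_a\le2V,\qquad n_0-m_0\le2V. \tag{5}$$
Since $k<n$, one of the left sides is at least 1, so $V\ge1/2$.

**Theorem 4.** *Let $f$ be an envelope with $f_i=D$ for $i\le\min(2k,n)$, and let $\lambda^8Vd/D\le\delta\le1/16$. On streams obeying $f$, the least memory that guarantees failure probability at most $\delta$ for $\mathcal B$ is*
$$\widetilde\Theta\big(k+\Psi_f(d/\delta)\big).$$

*Proof.* The hypotheses imply $D\ge\lambda^3d$.

*Upper bound.* Call an element live while it is outside the span of the selections. Only live elements will be selected, so the selections stay independent. They form a base if no frequent element is live at the end.

For each $u\in U_0$, draw a uniform $T_u\in\{1,\dots,D-d\}$ and select $u$ at its $T_u$-th occurrence if it is live. This takes $O(\lambda k)$ bits. A frequent element of $U_0$ does not stay live and is never selected incorrectly. Any other element of $U_0$ is selected incorrectly with probability at most $d/(D-d)\le2d/D$. The promised base has at least $k-\operatorname{rank}(U\setminus U_0)=m_0$ elements in $U_0$. By (5), at most $2V$ elements of $U_0$ are infrequent. This part thus fails with probability at most $4Vd/D\le\delta/2$.

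For each nonempty $U_a$ with $a\ge1$, run an independent copy of Algorithm 1 on the occurrences of $U_a$. Use $k_a=\operatorname{rank}(U_a)$ in place of $k$, and put
$$x_a=\frac{33\lambda^7k_ad}{\delta},\qquad w_a=\max\Big(k_a,\Big\lceil D^{-2}\sum_{i\le n_a}\min(f_i,x_a)^2\Big\rceil\Big).$$
We have $k_a\le\operatorname{rank}(\bigcup_{b\ge a}U_b)=\sum_{b\ge a}m_b\le2V$, so $x_a\le D$. Once the randomness of all other parts is fixed, liveness is a killing rule for this copy. By Theorem 1, the copy errs or leaves a frequent element of $U_a$ live with probability at most $\delta/\lambda$. There are at most $\log n$ copies, so the total failure probability is at most $\delta$.

To bound $w_a$, let $b\ge a$ maximize $m_b$. Then $k_a\le\lambda m_b$ and
$$n_a\le2^{a+1}m_a\le2^{b+1}m_b\le2n_b.$$
Since $f$ is nonincreasing, $w_a=\widetilde O(k+\Psi_f(d/\delta))$.

*Lower bound.* We may assume $\Psi_f(d/\delta)>0$. Let $a$ attain the maximum. By averaging, some base $B_0$ has $|B_0\cap U_a|\le m_a\le n_a/2$. Put
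$$Y=U_a\setminus B_0,\qquad r=\max\big(1,\lfloor2^{-a-1}|Y|\rfloor\big).$$
Then $m_a/8\le r\le m_a\le k$.

A uniformly random $r$-subset $P$ of $Y$ has expected rank at least $r/2$. This is clear for $r=1$. Otherwise, $p(X)\le\operatorname{rank}(X)$ shows that any $i$ elements span at most $i2^{a+1}\le i|Y|/r$ elements of $Y$. The $(i+1)$-st draw therefore raises the rank with probability at least $1-i/r$, and we sum over $0\le i<r$.

Apply (4) with $\nu=n_a$ and $x=rd/(16\delta)$. Since $x\ge m_ad/(128\delta)$, we obtain $\theta,n'$ with
$$n'\theta^2/D^2=\Omega\big(\Psi_f(d/\delta)/\lambda\big).$$
If $n'<4k$, the trivial bound $k$ suffices. Otherwise put $N=\lfloor n'/2\rfloor$, so that $2r\le N\le|Y|$.

Consider a planted stream in which all of $P$ is frequent. Choose $C\subseteq B_0$ of size $k-\operatorname{rank}(P)$ such that $P\cup C$ spans the matroid, and append $D$ occurrences of each element of $C$. The extended stream satisfies the promise. It obeys $f$, because at most $N+k\le n'$ elements occur and at most $2k$ occur more than $\theta$ times.

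On success, at least $\operatorname{rank}(P)$ selections lie outside $C$. Every selection outside $C$ is ordinary or in $P$. It must have been made before the appended part and be correct already for the planted stream. So Lemma 6 applies with $R(P)=\operatorname{rank}(P)$, and the memory is $\Omega(\Psi_f(d/\delta)/\lambda^3)$. □

For unrestricted streams, the answer is expressed by the single vector $v$. Write $\|v\|_{2/3}=(\sum_uv_u^{2/3})^{3/2}$.

**Corollary 5.** *On unrestricted streams, every algorithm for $\mathcal B$ has worst-case failure probability at least $\min(1/2,\,Vd/(11D))$, whatever its memory. For $\lambda^8Vd/D\le\delta\le1/16$, the least memory that guarantees failure probability at most $\delta$ is*
$$\widetilde\Theta\left(k+\left(\frac{d\,\|v\|_{2/3}}{\delta D}\right)^2\right).$$

*Proof.* Two independent random bases with marginals $p$ satisfy $\mathbb E|B_1\setminus B_0|=V$. Fix a pair with $|B_1\setminus B_0|\ge V$. Give each element of $B_1\setminus B_0$ one burst with $\theta=D$. The elements with full bursts form an independent set $P$ with $\mathbb E|P|\ge V/e$. Append a completion $C\subseteq B_0$ as above. Success implies $Z\ge|P|$ and $Z'=0$. For an algorithm with worst-case failure probability $\delta$, Lemma 4 gives
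$$\delta\ge\frac d{2D}(1-\delta)\frac Ve,$$
which proves the first claim.

For the second, (5) gives $m_ad/\delta\le D$ for $a\ge1$. So for the flat envelope,
$$\Psi_f(d/\delta)=\left(\frac d{\delta D}\right)^2\max_{a\ge1}n_am_a^2.$$
For $a\ge1$, the restriction of $v$ to $U_a$ satisfies $\|v|_{U_a}\|_{2/3}^2=\Theta(n_a^34^{-a})=\Theta(n_am_a^2)$. Hölder's inequality gives $\|v|_{U_0}\|_{2/3}^2\le n_0V^2$, which contributes at most $2k$ after multiplication by $(d/(\delta D))^2$. Finally, $\|v\|_{2/3}$ is within a factor $\lambda^{3/2}$ of $\max_a\|v|_{U_a}\|_{2/3}$. Apply Theorem 4. □

For example, selecting one element from each of $k$ disjoint groups of sizes $z_1,\dots,z_k\ge2$ takes $\widetilde\Theta\big(k+(d/(\delta D))^2(\sum_iz_i^{1/3})^3\big)$ bits in this range of $\delta$.

## 6 Discussion

We determined, up to polylogarithmic factors, the memory needed to guarantee future occurrences, for every frequency envelope and for every family of selections that admits high confidence. The governing quantity is a second frequency moment, truncated at the count where a selection becomes safe enough. Theorem 1 also gives approximate guarantees beyond matroids. For a stream of edge sets, killing the edges that touch a selected edge yields a correct matching at least half as large as any matching of frequent edges, with the probability stated there.

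The logarithmic exponents were not optimized, and we make no claim about practical performance. Two questions remain open here. One is to find the exact logarithmic factors. The other is to treat general envelopes when $\delta$ is below the range of Theorem 2, where the attainable confidence itself depends on the envelope.
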